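# Lower Bounds for Minibatch Coordinate Methods under Relative Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Randomized Coordinate Descent (relRCD) minimizes a function of $n$ variables to relative accuracy $\epsilon$ in $O(\frac n\tau\kappa\log\frac1\epsilon)$ iterations. Here $\tau$ is the minibatch size and $\kappa$ is the condition number relative to a separable reference function. We show that if $\tau\ge C\kappa^2\log^3(n/\epsilon)$, no randomized algorithm improves this guarantee by more than a factor $O(\log\kappa)$, even with exact function values and adaptively chosen coordinates. In the same regime we determine the complexity for the reference function $\sum_i (x^{(i)})^p$ on the nonnegative orthant. For every fixed $p\in(1,2]$ and large $\kappa$, it is $\Theta(\frac n\tau\kappa^{1/p}\log\frac1\epsilon)$.

In high dimension the lower bound extends to every $\tau\ge1$ in two settings. The first is zero-respecting algorithms. The second, at constant accuracy, is arbitrary algorithms that see only partial derivatives perturbed by vanishing Gaussian noise.

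## 1 Introduction

Coordinate methods are used when a few partial derivatives cost much less than a gradient. Under standard smoothness they can also be accelerated, so that about $\sqrt\kappa$ passes over the coordinates suffice in place of $\kappa$. This paper asks how much of this gain survives when the gradient is not Lipschitz.

We consider the problem

$$\min\ f(x)\quad\text{subject to}\quad x\in Q,$$

where $Q\subseteq\mathbb R^n$ is a product of closed intervals and $f$ is convex and differentiable, with a minimizer $x_*$ and optimal value $f_*$.

### 1.1 Relative smoothness and relRCD

For a convex reference function $h$, let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Following [2, 3, 4], $f$ is $L$-smooth and $\mu$-strongly convex relative to $h$ if

$$\mu D_h(x,y)\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le LD_h(x,y)\qquad\text{for all }x,y\in Q.\tag{1}$$

Write $\kappa=L/\mu$. For separable $h$, Hanzely and Richtárik [1] introduced relRCD, which takes a Bregman step in $\tau$ random coordinates per iteration. Their Theorem 3.2, together with the monotonicity of the method, gives

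$$\mathbf E[f(x_k)-f_*]\le\frac{Z}{e^{\tau(k-1)/(n\kappa)}-1},\qquad Z\overset{\rm def}{=}f(x_0)-f_*+\mu D_h(x_*,x_0).\tag{2}$$

For $\mu=0$, their Theorem 3.3 gives a rate $O(n/(\tau k))$.

### 1.2 Why gradient lower bounds are not enough

Full-gradient methods cannot in general be accelerated under (1) [5, 6]. A coordinate method can be simulated with one gradient per iteration, so such results bound its number of *iterations*. To match (2) we must bound the number of *passes*, which requires a further factor $n/\tau$. In a single pass, a coordinate method visits $n/\tau$ different points and may choose each one, and the coordinates examined there, from everything it has seen.

### 1.3 Contributions

Let $Q=\mathbb R^n_+$, $x_0=0$ and $h(x)=\frac1{p(p-1)}\sum_i(x^{(i)})^p$ with $p\in(1,2]$. For $(p-1)\kappa\ge2000$ and $\epsilon\le1/8$, we prove that bringing the error below $\epsilon Z$ takes

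$$\Omega\Big(\frac n\tau\,\big((p-1)\kappa\big)^{1/p}\log\frac1\epsilon\Big)\tag{3}$$

iterations in each of the following settings. Throughout, $C$ and $c$ denote large and small absolute constants.

| Oracle | Randomized algorithms covered | Conditions | Result |
|---|---|---|---|
| exact values and partial derivatives | all | $\tau\ge C\kappa^2\log^3(n/\epsilon)$ | Theorem 4.3(a) |
| exact values and partial derivatives | zero-respecting | any $\tau$; $n\ge C\kappa^2\log^3(n/\epsilon)$ | Theorem 4.3(b) |
| partial derivatives with Gaussian noise of standard deviation $\sigma L$ | all | any $\tau$; $\epsilon=\frac18$; $n\ge C\kappa^2\log n$; $\sigma\ge C\kappa^3\sqrt{\log n/n}$ | Theorem 5.1 |

The first row allows $n$ to be superpolynomially larger than $\tau$. The noise in the third row is negligible for relRCD on the hard instances as $n\to\infty$ (Remark 5.2).

**Near-optimality of relRCD.** For $p=1+1/\log\kappa$, the bound (3) is within a factor $O(\log\kappa)$ of (2). Thus, in these settings, no guarantee valid for all separable reference functions can beat relRCD by more than this factor. Importance sampling and momentum are covered.

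**Exact rates for power functions.** For fixed $p$, an accelerated method matches (3) up to a constant. Under the conditions of the first two rows, the optimal dependence on $\kappa$ therefore moves from $\sqrt\kappa$ at $p=2$ towards $\kappa$ as $p\to1$.

We do not settle the case of unrestricted algorithms with an exact oracle and small $\tau$.

### 1.4 Related work on relative smoothness

Dragomir, Taylor, d'Aspremont and Bolte [5] proved an $\Omega(1/k)$ bound for span-restricted gradient methods. Their reference function is non-separable and is built together with the objective.

The closest result is due to Aguirre and Ostrovskii [6]. They prove an $\Omega(L/k)$ bound for deterministic gradient methods on entropy-smooth functions over the simplex, in dimension $\Omega(k^2)$. Neither paper gives the factor $n/\tau$ or a lower bound on the linear rate.

Accelerated Bregman methods with rate $k^{-p}$ under a scaling condition on $D_h$ appear in [11], and a coordinate version appears in [12]. Our upper bound adapts these works and APPROX [13]. We claim no novelty for its idea.

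### 1.5 Lower bounds for coordinate methods

Under standard smoothness, accelerated coordinate descent is optimal among span-restricted methods with prescribed random sampling [7, 8, 9]. Dorn et al. [10] treat randomized algorithms that see exact function values only. Their bound for relative smoothness is transferred from a Euclidean quadratic.

Our construction starts from the chain of shifted pieces of [14, 15]. As in [6], the pieces are smoothed by partial minimization. Randomizing the instance to handle arbitrary algorithms follows [16], and the term "zero-respecting" comes from [17]. Lemma 4.2 uses an advice argument in the spirit of description-length bounds [18], and Section 5 uses a change of measure as in adaptive sensing [19].

The new ingredient is a chain in which every link hides a set of coordinates, half of which must be found before the next link becomes visible.

## 2 Power Reference Functions and Coordinate Algorithms

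### 2.1 Function class

From now on $Q=\mathbb R^n_+$, $p\in(1,2]$ and

$$h(x)=\sum_{i=1}^n\phi(x^{(i)}),\qquad\phi(z)=\frac{z^p}{p(p-1)},\qquad\phi'(z)=\frac{z^{p-1}}{p-1},\qquad\phi''(z)=z^{p-2}.$$

We write $D=D_h$, and use the same symbol for scalars. Note that $D(x,0)=h(x)$.

Let $\mathcal F_p(L,\mu)$ be the class of functions that satisfy (1) and have a minimizer. For such a function, $Z$ is defined by (2) with $x_0=0$. Every member of the class satisfies the expected separable overapproximation (ESO) of [1] with parameters $L\mathbf 1$, for any sampling. Our lower bounds therefore apply to the ESO classes too.

### 2.2 Algorithms

**Definition 2.1 ($\tau$-coordinate algorithm).** Let $1\le\tau\le n$. At iteration $t=0,\dots,k-1$, the algorithm chooses a point $y_t\in Q$ and a set $M_t\subseteq\{1,\dots,n\}$ with $|M_t|\le\tau$. It receives $f(y_t)$ and $\nabla_if(y_t)$ for $i\in M_t$. It finally outputs $y_k\in Q$. All choices are measurable functions of earlier answers and a random seed.

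The algorithm is *zero-respecting* if, whatever the answers, $y_t^{(i)}=0$ unless a nonzero $i$-th partial derivative has been returned earlier.

Started at $0$, relRCD is zero-respecting for any stepsizes and any adaptive sampling. So is the accelerated method of Section 6.

## 3 The Hard Function

### 3.1 Construction

By scaling, we may take $L=5$ and $\mu=5/\kappa$. Assume $(p-1)\kappa\ge2000$, fix an integer $R\ge1$, and set

$$N=\Big\lfloor\tfrac1{14}\big(\tfrac{(p-1)\kappa}{10}\big)^{1/p}\Big\rfloor\ge1,\qquad a=14N,\qquad b_j=a-7j,\qquad J=NR,$$

$$\rho_r=4^{-r},\qquad\delta=10^{-3},\qquad\beta=\frac1{\kappa^2R},\qquad s=\lfloor\delta\beta n\rfloor,\qquad\gamma\in\{0,\ 4^{-R}n^{-3}\}.$$

We assume $s\ge1$, so that $n\ge\kappa^2R/\delta$. Using $a\le a^p\le(p-1)\kappa/10$, we obtain

$$\mu a^p\le\tfrac{p-1}2,\quad\beta a^{p+1}\le\tfrac{p-1}{100},\quad\beta J\le\tfrac1{32},\quad Js\le\delta n,\quad Nn\gamma\le\tfrac1{32},\quad\tfrac32J\gamma<\mu\phi'(\rho_{R-1}).\tag{4}$$

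The building block is defined for $z>-1$ and $d\in\mathbb R$ by

$$\Gamma(z,d)=\max_{0\le\lambda\le1}\Big\{\lambda d-\frac{\lambda^2}2(1+z)\Big\}.$$

The maximizer is $\lambda=\min\{1,d_+/(1+z)\}$, which we call the *multiplier* of the term. The function $\Gamma$ is nonnegative, jointly convex and continuously differentiable, with $\partial_d\Gamma=\lambda$ and $\partial_z\Gamma=-\lambda^2/2$. It vanishes together with its gradient when $d\le0$. For constants $\alpha$ and $b$,

$$\frac{\rm d}{{\rm d}z}\Gamma(z,\alpha z+b)=\alpha\lambda-\frac{\lambda^2}2,\qquad\frac{{\rm d}^2}{{\rm d}z^2}\Gamma(z,\alpha z+b)\le\frac{(\alpha-\lambda)^2}{1+z}\quad\text{a.e.}\tag{5}$$

There are $J$ *links*, indexed by $\ell=rN+j$ with *phase* $r\in\{0,\dots,R-1\}$ and $j\in\{1,\dots,N\}$. Let $B_1,\dots,B_J$ be uniformly random disjoint subsets of $\{1,\dots,n\}$, each of size $s$. Let $\omega_\ell=\mathbf 1_{B_\ell}+\gamma\xi_\ell$, where the $\xi_\ell$ are independent and uniform on $[0,1]^n$.

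For a vector $z$ and a scalar $v$, define

$$\Psi_r(z,v)=\frac s4v+\beta\sum_{i=1}^n\Gamma\big(z^{(i)},a(z^{(i)}-1)-v\big)+\sum_{j=1}^N\sum_{i=1}^n\omega^{(i)}_{rN+j}\,\Gamma\big(z^{(i)},b_{j-1}-v-z^{(i)}\big).$$

We call the terms of the first sum *guards*. Let $U=\{u\in\mathbb R^R:u_0\ge0,\ u_{r+1}\ge2u_r\}$, and put

$$\Psi(x,u)=\sum_{r=0}^{R-1}\rho_r^p\,\Psi_r(x/\rho_r,u_r),\qquad g(x)=\min_{u\in U}\Psi(x,u),\qquad f=g+\mu h.$$

The minimum is attained because of the linear terms. We write $\Psi^\ell$ and $f^\ell$ for the functions obtained by deleting all links after $\ell$.

The linear term pushes the level $u_r$ down. Link $rN+j$ holds it at or above $b_j$ until half of the hidden set has been raised, and until then the later links are switched off. The guards hold the level up if too many coordinates are raised at once.

### 3.2 Smoothness

**Lemma 3.1.** For every outcome, $f\in\mathcal F_p(5,\mu)$. Moreover, $\nabla f(x)=\nabla_x\Psi(x,u)+\mu\nabla h(x)$ for any minimizer $u$ of $\Psi(x,\cdot)$ on $U$. The same holds for each $f^\ell$.

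*Proof.* As a partial minimum of a jointly convex function, $g$ is convex on an open set containing $Q$. If $u$ is a minimizer at $x$, the differentiable function $\Psi(\cdot,u)$ touches $g$ from above at $x$. Hence $g$ is differentiable at $x$, with the same gradient.

Fix $u\in U$. Then $\Psi(\cdot,u)$ is separable, and we bound its second derivative in a coordinate of value $z>0$. By (5), a link term of unit weight contributes at most

$$\frac{4\rho_r^{p-1}}{\rho_r+z}\le4z^{p-2}.$$

The link weights on one coordinate sum to at most $1+J\gamma$.

A guard of phase $r$ vanishes for $z\le\rho_r$, and otherwise contributes at most $\beta a^2\rho_r^{p-1}/z$. Since $1-4^{1-p}\ge\frac34(p-1)$,

$$\sum_{r:\,\rho_r<z}\rho_r^{p-1}\le\tfrac43\phi'(z).\tag{6}$$

By (4), the guards together contribute at most $z^{p-2}/75$.

Thus $4.5h-\Psi(\cdot,u)$ is convex on $Q$. So is its supremum over $u$, which is $4.5h-g$. Since $\mu\le\frac12$, the function $f$ satisfies (1). It is coercive because $g\ge0$, so it has a minimizer. ∎

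### 3.3 Suboptimality

**Lemma 3.2.** We have $x_*\in[0,a]^n$ and $Z\le sa/2$. If $u$ minimizes $\Psi(x,\cdot)$ on $U$, then

$$f(x)-f_*\ge\frac s8\sum_r\rho_r^pu_r.$$

*Proof.* Let $\bar x$ minimize the separable function $\Psi(\cdot,0)+\mu h$ on $Q$. By (5), the derivative of this function in coordinate $i$, at the value $z$, is

$$\mu\phi'(z)+G(z)-\sum_{\ell=rN+j}\omega_\ell^{(i)}\rho_r^{p-1}\big(\lambda_\ell+\lambda_\ell^2/2\big).$$

Here $\lambda_\ell$ is the multiplier of link $\ell$. The guard contribution satisfies $0\le G(z)\le\frac43\beta a\phi'(z)$ by (6). The part of the last sum that comes from the $\gamma\xi_\ell$ is at most $\frac32J\gamma<\mu\phi'(\rho_{R-1})$.

If $i$ lies in no $B_\ell$, the derivative is positive for $z\ge\rho_{R-1}$. Hence $\bar x^{(i)}\le\rho_{R-1}$, and all guards of this coordinate have multiplier zero.

If $i\in B_\ell$ and $\ell$ has phase $r$, then $\lambda_\ell=0$ for $z\ge a\rho_r$, and the derivative is positive there. Hence $\bar x^{(i)}\le a\rho_r$. The derivative at $\bar x^{(i)}$ is nonnegative, so at that point

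$$\lambda_\ell\le\Big(\mu+\tfrac43\beta a\Big)\frac{a^{p-1}}{p-1}\le\frac1a\Big(\frac12+\frac1{75}\Big)\le\frac1{16N}.$$

It follows that, for every $r$,

$$\partial_v\Psi_r(\bar x/\rho_r,0)\ge\frac s4-\beta Js-\frac{Ns}{16N}-Nn\gamma\ge\frac s8.$$

Joint convexity and the optimality of $\bar x$ now give, for all $x\in Q$ and $u\in U$,

$$\Psi(x,u)+\mu h(x)\ge\Psi(\bar x,0)+\mu h(\bar x)+\frac s8\sum_r\rho_r^pu_r.$$

This shows that $x_*=\bar x$ and proves the displayed claim.

Finally, at $x=0$ and $u_r=2^ra$ all $\Gamma$ terms vanish. Therefore $f(0)\le\frac{sa}4\sum_r(2\cdot4^{-p})^r\le\frac{sa}2$. Since $f_*\ge\mu h(x_*)=\mu D(x_*,0)$, we get $Z\le f(0)\le sa/2$. ∎

### 3.4 Key lemma

For $\ell=rN+j$, let $A_\ell(x)=\{i:x^{(i)}>3\rho_r\}$. We say that $x$ *opens* link $\ell$ if

$$|A_\ell(x)|\le\delta n\qquad\text{and}\qquad|A_\ell(x)\cap B_\ell|\ge s/2.$$

**Lemma 3.3 (Later links are invisible).** If $x\in Q$ does not open link $\ell$, then $f(x)=f^\ell(x)$ and $\nabla f(x)=\nabla f^\ell(x)$. If $x$ does not open link $J$, then

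$$f(x)-f_*\ge\frac{sa}{16}\rho_{R-1}^p\ge\frac{16^{1-R}}8Z.$$

*Proof.* Let $\ell=rN+j$, $A=A_\ell(x)$ and $z=x/\rho_r$, and let $u$ minimize $\Psi^\ell(x,\cdot)$ on $U$. Suppose that $u_r<b_j$.

For $i\in A$, we have $a(z^{(i)}-1)-u_r\ge a(z^{(i)}-2)\ge1+z^{(i)}$. So the guard of phase $r$ has multiplier one.

For $i\in B_\ell\setminus A$, we have $b_{j-1}-u_r-z^{(i)}\ge7-z^{(i)}\ge1+z^{(i)}$. So the term of link $\ell$ has multiplier one.

Now increase $u_{r'}$ at speed $2^{r'-r}$ for all $r'\ge r$. This direction is feasible, and no $\Gamma$ term increases along it. The directional derivative is therefore at most

$$\frac s4\sum_{r'\ge r}2^{r'-r}\rho_{r'}^p-\rho_r^p\big(\beta|A|+|B_\ell\setminus A|\big)\le\rho_r^p\Big(\frac s2-\beta|A|-|B_\ell\setminus A|\Big).$$

Since $x$ does not open the link, either $\beta|A|>\beta\delta n\ge s$ or $|B_\ell\setminus A|>s/2$. In both cases the derivative is negative, which is a contradiction.

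Thus $u_r\ge b_j$, and $u_{r'}\ge2b_N=a$ for all $r'>r$. At $(x,u)$, every deleted term has a nonpositive second argument, so it vanishes together with its gradient. Because $\Psi\ge\Psi^\ell$, the point $u$ also minimizes $\Psi(x,\cdot)$. Lemma 3.1 gives the first claim.

For $\ell=J$ we have $u_{R-1}\ge b_N=a/2$, and Lemma 3.2 gives the second claim. ∎

The origin opens no link. Hence $Z>0$ and $x_*\ne0$.

## 4 Lower Bounds with an Exact Oracle

### 4.1 From one link to the whole chain

Let $K=\lfloor\delta n/\tau\rfloor$, and consider an algorithm with $k\le\delta Jn/\tau<J(K+1)$ iterations. Extend its run to $J(K+1)$ points by repeating the output with $M_t=\emptyset$. Divide these points into $J$ consecutive blocks of $K+1$ points.

In the *idealized run*, the queries of block $\ell$ are answered using $f^\ell$.

**Lemma 4.1.** Suppose that, for each $\ell$, the probability that some point of block $\ell$ opens link $\ell$ in the idealized run is at most $n^{-2}$. Then, for some fixed outcome $f$, the actual output satisfies $f(y_k)-f_*\ge16^{1-R}Z/8$ with probability at least $1-1/n$.

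*Proof.* Since $J\le n$, with probability at least $1-1/n$ none of these events occurs. In that case Lemma 3.3 shows, by induction over the iterations, that the idealized and actual runs coincide. The output belongs to the last block, so it does not open link $J$. Apply Lemma 3.3, and then average over $f$. ∎

To analyze block $\ell$, we condition on the seed and on links $1,\dots,\ell-1$. This fixes the idealized run before the block. The set $B_\ell$ is then a uniform $s$-subset of a known set $V$ with $|V|\ge(1-\delta)n$.

### 4.2 Key lemma

Consider the following game, with $B$ a uniform $s$-subset of $V$ and $\omega=\mathbf 1_B+\gamma\xi$. A deterministic player may *read* at most $2\delta n$ entries of $\omega$. It may also make $q$ exact *measurements* $\langle v,\omega\rangle$, with arbitrary $v\in\mathbb R^n$. Reads and measurements are adaptive and may be interleaved. The player wins if it reads at least $s/2$ entries indexed by $B$.

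**Lemma 4.2 (Search with exact measurements).** If $q=0$, the player wins with probability at most $e^{-s}$. If $\gamma>0$, it wins with probability at most $(1+4n^2/\gamma)^qe^{-s}$.

The proof is in Appendix A.1. The perturbation $\gamma\xi$ is necessary, because a single measurement with $v^{(i)}=2^{-i}$ determines a binary vector.

### 4.3 Strongly convex case: $\mu>0$

**Theorem 4.3.** Let $p\in(1,2]$, $(p-1)\kappa\ge2000$ and $0<\epsilon\le1/8$. Consider a randomized $\tau$-coordinate algorithm, and assume one of the following:

(a) $\tau\ge C\kappa^2\log^3(n/\epsilon)$;

(b) the algorithm is zero-respecting and $n\ge C\kappa^2\log^3(n/\epsilon)$.

If

$$k\le c\,\frac n\tau\big((p-1)\kappa\big)^{1/p}\log\frac1\epsilon,$$

then there is an $f\in\mathcal F_p(L,\mu)$ for which $f(y_k)-f_*\ge\epsilon Z>0$ with probability at least $1-1/n$.

*Proof.* Take $R=1+\lfloor\log_{16}\frac1{8\epsilon}\rfloor$. Then $16^{1-R}/8\ge\epsilon$ and $R=\Theta(\log\frac1\epsilon)$. For small enough $c$, we have $k\le\delta Jn/\tau$. In both cases $n\ge C\kappa^2\log^3(n/\epsilon)$, so

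$$s=\Theta\Big(\frac n{\kappa^2\log(1/\epsilon)}\Big)\qquad\text{and}\qquad s\ge6\log n.$$

It remains to verify the hypothesis of Lemma 4.1 for each $\ell=rN+j$.

*Case (a).* Take $\gamma=4^{-R}n^{-3}$. We first simulate a query to $f^\ell$ at a point $x$ in the game of Lemma 4.2, with $\omega=\omega_\ell$. We have

$$\Psi^\ell(x,u)=\Psi^{\ell-1}(x,u)+\langle\omega,H(u_r)\rangle,$$

where $\Psi^{\ell-1}$ and the vector-valued function $H$ are known. Each entry of $H$ is continuously differentiable and piecewise quadratic, with two breakpoints.

Minimizing over the other entries of $u$ leaves the convex function

$$\chi(v)=\chi_0(v)+\langle\omega,H(v)\rangle,\qquad v\ge0,$$

with $\chi_0$ known. One measurement gives the right derivative of $\chi$ at any point. Binary search over the at most $2n$ breakpoints finds an interval that contains a minimizer and on which $H$ is quadratic. Three more measurements determine $\chi$ on that interval.

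So at most $6+\log_2n$ measurements yield a minimizer $u$ and the value $f^\ell(x)$. By Lemma 3.1, reading $\omega^{(i)}$ then yields $\nabla_if^\ell(x)$.

Fix one of the $K+1$ positions in the block, and let $y$ be the point at that position. The player simulates the preceding queries of the block, using at most $K\tau\le\delta n$ reads and $q\le K(6+\log_2n)$ measurements. It then reads $A_\ell(y)$, provided this set has at most $\delta n$ elements. The player wins whenever $y$ opens link $\ell$. By (a), for large enough $C$,

$$q\log(1+4n^2/\gamma)=O\Big(\frac n\tau\log^2\frac n\epsilon\Big)\le\frac s2.$$

Lemma 4.2 and a union bound over the positions give probability at most $(K+1)e^{-s/2}\le n^{-2}$.

*Case (b).* Take $\gamma=0$. If $x^{(i)}=0$ and $i\notin B_1\cup\dots\cup B_{\ell'}$, then $\nabla_if^{\ell'}(x)=0$. By induction, each point of block $\ell$ is supported on $B_1\cup\dots\cup B_{\ell-1}$ and on the elements of $B_\ell$ already queried in this block.

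In particular, all unread elements of $B_\ell$ have coordinate value zero, and their number is known. The player can therefore compute $\langle\omega,H(\cdot)\rangle$ without measurements. A point of the block can open the link only after $s/2$ elements of $B_\ell$ have been read. By Lemma 4.2, this has probability at most $e^{-s}\le n^{-2}$. ∎

**Corollary 4.4 (Near-optimality of relRCD).** Let $\kappa\ge2\cdot10^4$, $\epsilon\le1/8$ and $p=1+1/\log\kappa$. Under (a) or (b), an algorithm that guarantees $\mathbf E[f(y_k)-f_*]\le\epsilon Z/2$ on $\mathcal F_p(L,\mu)$ needs

$$k=\Omega\Big(\frac n\tau\,\frac\kappa{\log\kappa}\,\log\frac1\epsilon\Big).$$

*Proof.* We have $(p-1)\kappa\ge2000$ and $\kappa^{1/p}\ge\kappa/e$. Apply Theorem 4.3. ∎

By (2), relRCD gives this guarantee after $O(\frac n\tau\kappa\log\frac1\epsilon)$ iterations.

### 4.4 Non-strongly convex case: $\mu=0$

**Corollary 4.5.** Let $T=\tau k/n\ge1$ be the number of passes. Suppose that $\tau\ge C(p-1)^{-2}T^{2p}\log^3n$, or that the algorithm is zero-respecting and $n$ satisfies this inequality in place of $\tau$. Then there is an $f\in\mathcal F_p(L,0)$ with $x_*\neq0$ such that, with probability at least $1-1/n$,

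$$f(y_k)-f_*\ge c\,(p-1)\,\frac{LD(x_*,0)}{T^p}.$$

*Proof.* Apply Theorem 4.3 with $\epsilon=1/8$ and $\kappa=C'T^p/(p-1)$, where $C'$ is a large absolute constant. Then use $Z\ge LD(x_*,0)/\kappa$. ∎

For $T\ge3$ and $p=1+1/\log T$, the right-hand side is of order $LD(x_*,0)/(T\log T)$. The $O(1/T)$ rate of relRCD is therefore also optimal up to one logarithm, under the conditions of the corollary.

**Remark 4.6 (Shannon entropy).** For $\epsilon=1/8$ and large $\kappa$, the bound of Corollary 4.4 also holds with $\phi(z)=(1+z)\log(1+z)-z$. Up to a linear term, this is the Shannon entropy on $[1,\infty)^n$.

Indeed, take $R=1$, and let $a=14N$ be maximal subject to $\mu a\log(1+a)\le\frac12$. Then $N=\Theta(\kappa/\log\kappa)$ and $\beta a^2\le\frac1{100}$. Lemma 3.1 follows directly from (5), because $\phi''(z)=1/(1+z)$. The multiplier bound in Lemma 3.2 becomes $\lambda_\ell\le\mu\log(1+a)+\beta a\le\frac1{16N}$. The rest of the proof is unchanged.

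## 5 Lower Bound with Slightly Noisy Partial Derivatives

In this section the algorithm receives no function values. Each partial derivative is returned with an independent $\mathcal N(0,\sigma^2L^2)$ error. A noise level is meaningful only relative to the scale of the instance, so the theorem specifies that scale.

**Theorem 5.1.** Let $p\in(1,2]$, $(p-1)\kappa\ge2000$, $n\ge C\kappa^2\log n$ and $\sigma\ge C\kappa^3\sqrt{\log n/n}$. Consider any $\tau\ge1$ and any randomized algorithm that uses this oracle for

$$k\le c\,\frac n\tau\big((p-1)\kappa\big)^{1/p}$$

iterations. There is an $f\in\mathcal F_p(L,\mu)$ with $x_*\in[0,\kappa]^n$ and $Z\ge cLn/\kappa^2$ such that $f(y_k)-f_*\ge Z/8$ with probability at least $1-1/n$.

*Proof.* Take $R=1$ and $\gamma=0$, and add $\frac s{8a}v^2$ to $\Psi_0(z,v)$. Apart from convexity and growth, Lemmas 3.1–3.3 use only three facts about the term that depends on $v$ alone:

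- its slope at $0$ is $s/4$;
- its slope on $[0,a]$ is at most $s/2$;
- its values at $0$ and $a$ are $0$ and at most $sa/2$, respectively.

These facts remain true, so the lemmas still hold. They give $x_*\in[0,a]^n$ and $Z\ge sa/16$, which are the claims about scale. Lemma 4.1 applies if the actual and idealized runs use the same noise variables.

Fix a block $\ell$, and condition also on the noise in earlier blocks. Fix a position in the block, and let $y$ be the point at that position. Let $S$ consist of the coordinates queried earlier in the block, together with $A_\ell(y)$ if $|A_\ell(y)|\le\delta n$. Thus $|S|\le2\delta n$.

Put $m=\lceil3\log n\rceil\le s/4$, and let $W$ be a uniform $m$-subset of $B_\ell$. Given $B_\ell$, the run is independent of $W$. If $y$ opens the link, then $|S\cap B_\ell|\ge s/2$, and $W\subseteq S$ with conditional probability at least $\prod_{i<m}\frac{s/2-i}{s-i}\ge3^{-m}$. Therefore

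$$\mathbf P(y\text{ opens link }\ell)\le3^m\,\mathbf P(W\subseteq S).\tag{7}$$

We compare the oracle with a reference oracle. At a point $x$, the reference oracle computes the minimizer $u'$ of $\Psi^\ell(x,\cdot)$ with $B_\ell$ replaced by $B_\ell\setminus W$. It returns $\nabla_i\Psi^\ell(x,u')+\mu\phi'(x^{(i)})$ plus noise, where $\Psi^\ell$ now uses the true $B_\ell$. Denote the resulting law by $\mathbf P_0$.

Given $B_\ell\setminus W$, a reference answer depends on $W$ only through whether $i\in W$. Each new element of $S$ therefore lies in $W$ with conditional probability at most $2m/n$. The binomial tail bound gives

$$\mathbf P_0(W\subseteq S)\le(4e\delta)^m.$$

Next we bound the difference between the two oracles. The function $\Psi^\ell(x,\cdot)$ is $\frac s{4a}$-strongly convex with or without the terms of $W$, and these terms sum to an $m$-Lipschitz function. So the true minimizer $u$ satisfies $|u-u'|\le4am/s$. By (5), $\nabla_i\Psi^\ell(x,\cdot)$ is Lipschitz with constant $2+\beta a\le3$. Hence the means of corresponding answers differ by at most $\Delta=12am/s$.

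At most $\delta n$ answers precede $y$ in the block, and each has variance $25\sigma^2$. Conditioning on one answer at a time, we find that the likelihood ratio $\Lambda$ satisfies

$$\mathbf E_0\Lambda^2\le\exp\Big(\frac{\delta n\Delta^2}{25\sigma^2}\Big)\le e^{6\delta m}.$$

The last step uses $\sigma^2\ge na^2m/s^2$, which follows from the assumption on $\sigma$. By the Cauchy–Schwarz inequality,

$$\mathbf P(W\subseteq S)\le(4e\delta)^{m/2}e^{3\delta m}\le9^{-m}.$$

So (7) is at most $3^{-m}\le n^{-3}$. A union bound over the positions and Lemma 4.1 finish the proof. ∎

**Remark 5.2 (The noise does not hinder relRCD).** Run relRCD on $[0,\kappa]^n$ with the noisy oracle. An error $e$ in one partial derivative adds at most $\kappa|e|$ to the three point inequality for that coordinate. The one-step bound of [1, Lemma 3.1] thus gains at most $\tau\kappa L\sigma$, and the bound on the weighted average in [1, Theorem 3.3] gains at most $n\kappa L\sigma=O(\kappa^3\sigma)Z$.

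At the smallest $\sigma$ allowed in Theorem 5.1, this is $o(Z)$ as $n\to\infty$ with $\kappa$ fixed. So relRCD still reaches expected error $Z/16$ on these instances in $O(\frac n\tau\kappa)$ iterations.

## 6 A Matching Upper Bound for Fixed $p$

### 6.1 Algorithm

Let $\nu=\tau/n$, $\theta_t=p/(t+p/\nu)$ and $\eta_t=\theta_t/\nu$. Start from $z_0=x_0\in Q$. For $t=0,1,\dots$:

1. Set $y_t=(1-\theta_t)x_t+\theta_tz_t$, and draw a uniform $\tau$-subset $M_t$.
2. For $i\in M_t$, set $z_{t+1}^{(i)}=\arg\min_{z\ge0}\{\nabla_if(y_t)z+L\eta_t^{p-1}D(z,z_t^{(i)})\}$. Leave the other coordinates unchanged.
3. Set $x_{t+1}=y_t+\eta_t(z_{t+1}-z_t)$.

### 6.2 Analysis

**Theorem 6.1.** For $f\in\mathcal F_p(L,0)$ and $k\ge1$,

$$\mathbf E[f(x_k)-f_*]\le\Big(\frac p{p+\nu(k-1)}\Big)^p\big(f(x_0)-f_*+LD(x_*,x_0)\big).$$

If $\mu>0$, the method with restarts reaches expected error $\epsilon(f(x_0)-f_*)$, for $\epsilon\le\frac12$, in $O\big(\frac n\tau(\frac\kappa{p-1})^{1/p}\log\frac1\epsilon\big)$ iterations.

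*Proof.* We first show that $y_t\ge\eta_tz_t$ coordinatewise, which also gives feasibility. Equality holds at $t=0$. If the claim holds at $t$, then $x_{t+1}\ge\eta_tz_{t+1}$. It remains to check that $(1-\theta_{t+1})\eta_t+\theta_{t+1}\ge\eta_{t+1}$. After multiplication by $\nu/(\theta_t\theta_{t+1})$, this reads $\frac1p-1+\frac\nu{\theta_t}\ge0$, which is true since $\theta_t\le\nu$.

Because $\phi''$ is nonincreasing, subtracting the nonnegative vector $y_t-\eta_tz_t$ from both arguments cannot decrease $D$. Hence

$$D(x_{t+1},y_t)\le D(\eta_tz_{t+1},\eta_tz_t)=\eta_t^pD(z_{t+1},z_t).$$

The three point property [1, Section 2.2], applied to step 2, gives

$$\langle\nabla f(y_t),z_{t+1}-z_t\rangle+L\eta_t^{p-1}D(z_{t+1},z_t)\le\sum_{i\in M_t}\nabla_if(y_t)(x_*-z_t)^{(i)}+L\eta_t^{p-1}\big(D(x_*,z_t)-D(x_*,z_{t+1})\big).$$

Combine these two inequalities with (1), take expectations and use convexity. The result is

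$$\mathbf E[f(x_{t+1})-f_*]\le(1-\theta_t)\mathbf E[f(x_t)-f_*]+L\eta_t^p\,\mathbf E\big[D(x_*,z_t)-D(x_*,z_{t+1})\big].$$

Bernoulli's inequality gives $(1-\theta_t)\eta_t^{-p}\le\eta_{t-1}^{-p}$. Dividing by $\eta_t^p$ and telescoping proves the first claim.

If $\mu>0$, then (1) and Appendix A.2 give

$$f(x)-f_*\ge\mu D(x,x_*)\ge\mu(p-1)D(x_*,x).$$

So $O(\nu^{-1}(\kappa/(p-1))^{1/p})$ iterations halve the expected error. Restarting proves the second claim. ∎

For fixed $p$, this matches Theorem 4.3 up to a constant. It also matches Corollary 4.5. Indeed, $\langle\nabla f(x_*),x_*\rangle=0$ by optimality on the orthant, so $f(0)-f_*\le LD(0,x_*)=(p-1)LD(x_*,0)$.

## 7 Conclusions and Extensions

For $\tau\ge C\kappa^2\log^3(n/\epsilon)$, the linear rate of relRCD over separable reference functions can be improved by at most a factor $O(\log\kappa)$. In high dimension, the same is true for every $\tau$ among zero-respecting methods. Three questions remain.

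- **Small minibatches with exact answers.** The proof of Theorem 4.3(a) grants the algorithm $O(\log n)$ linear measurements per iteration. For small $\tau$, a pass contains too many iterations for Lemma 4.2 to apply. A faster method in this regime would have to violate the zero-respecting property.
- **The remaining logarithm.** The gap between Corollary 4.4 and (2) is a factor $\log\kappa$. A logarithmic gap is also present for full gradients [6].
- **Other reference functions.** Our bounds concern power functions and the Shannon entropy. They say nothing about the Burg entropy, which is used in Poisson inverse problems.

## A Key Technical Lemmas

### A.1 Proof of Lemma 4.2

Suppose first that $q=0$. Each new read belongs to $B$ with conditional probability at most $s/((1-3\delta)n)\le2s/n$. The number of hits is thus dominated by a binomial variable of mean at most $4\delta s$. It reaches $s/2$ with probability at most $(8e\delta)^{s/2}\le e^{-s}$.

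Now let $\gamma>0$. We replace the measurements by advice and then integrate over the advice. We may assume that exactly $q$ measurements are made.

**The advice of a run.** Let $S$ be the set of all entries read during the run, and let $v_1,\dots,v_q$ be the measurement vectors. We process these vectors in order. Some indices $m$ receive a *pivot* $\pi_m\notin S$ and a vector $\tilde v_m$ that equals one at $\pi_m$ and zero at all earlier pivots.

At step $m$, subtract multiples of the earlier vectors $\tilde v_{m'}$ from $v_m$, in increasing order of $m'$. This produces a vector $v_m'$ that vanishes at all earlier pivots.

- If $v_m'$ is supported in $S$, put $\pi_m=0$.
- Otherwise, let $\pi_m$ be the first index that maximizes $|v_m'^{(i)}|$ over $i\notin S$. Divide $v_m'$ by its entry at $\pi_m$. All entries of modulus greater than one now lie in $S$. Replace them by zero, call the result $\tilde v_m$, and put $\zeta_m=\langle\tilde v_m,\omega\rangle$.

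The pivots are distinct, and $|\zeta_m|\le\|\omega\|_1\le2n$. The advice is the pair $(\pi,\zeta)$.

**A player without measurements.** Given an arbitrary pair $(\pi,\zeta)$ with distinct pivots, an *imitator* runs the original player and performs its reads. It answers measurement $m$ as follows. It first computes $v_m'$. If $\pi_m=0$, it reads the support of $v_m'$. Otherwise it normalizes $v_m'$ at $\pi_m$, reads the entries where the modulus exceeds one, and uses $\zeta_m$ in place of $\langle\tilde v_m,\omega\rangle$. In both cases these data and the earlier advice determine an answer.

The imitator stops if the normalization is impossible, or if it is about to read a pivot or more than $2\delta n$ entries. It has three properties:

1. For fixed advice, it wins with probability at most $e^{-s}$, by the case $q=0$.
2. Its run does not depend on the entries of $\omega$ at the pivots.
3. With the advice of the true run, it reproduces that run and reads exactly $S$.

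**Integrating over the advice.** Fix $\pi$, and let $I=\{m:\pi_m\ne0\}$. Condition on $B$ and on the entries of $\omega$ outside the pivots. The pivot entries then have a joint density bounded by $\gamma^{-|I|}$. By property 2, the set

$$\mathcal W=\{\zeta\in[-2n,2n]^I:\text{the imitator with advice }(\pi,\zeta)\text{ wins}\}$$

is determined by the conditioning.

Moreover, the imitator's vector $\tilde v_m$ is a function of $(\zeta_{m'})_{m'<m}$ alone. If the imitator stops before forming it, let $\tilde v_m$ be the unit vector at $\pi_m$. Define a map $\Phi$ from the pivot entries to $\mathbb R^I$ by the recursion $\zeta_m=\langle\tilde v_m,\omega\rangle$. Since $\tilde v_m$ equals one at $\pi_m$ and vanishes at earlier pivots,

$$\zeta_m=\omega^{(\pi_m)}+F_m\big((\zeta_{m'})_{m'<m},\ (\omega^{(\pi_{m'})})_{m'>m}\big)$$

for a measurable function $F_m$. So $\Phi$ is a composition of shears, each of which translates one coordinate by a function of the others. By Fubini's theorem, $\Phi$ preserves Lebesgue measure.

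Suppose the original player wins and its run has pivot sequence $\pi$. By property 3, $\Phi$ maps the pivot entries into $\mathcal W$. The conditional probability of this event is therefore at most $\gamma^{-|I|}\operatorname{vol}(\mathcal W)$. By property 1 and Fubini's theorem,

$$\mathbf E\operatorname{vol}(\mathcal W)\le(4n)^{|I|}e^{-s}.$$

Each $\pi_m$ is either zero or one of $n$ indices. Summing over $\pi$ gives the bound $(1+4n^2/\gamma)^qe^{-s}$. ∎

### A.2 Symmetry of the power function

We show that $D(x,y)\ge(p-1)D(y,x)$. It suffices to treat scalars.

If $x\ge y$, then, since $\phi''$ is nonincreasing,

$$D(x,y)=\int_y^x(x-v)v^{p-2}\,{\rm d}v\ge\int_y^x(v-y)v^{p-2}\,{\rm d}v=D(y,x).$$

If $x<y$, then

$$D(x,y)-(p-1)D(y,x)=\int_x^y\big[(v-x)-(p-1)(y-v)\big]\,v^{p-2}\,{\rm d}v.$$

The bracket is increasing in $v$, and it integrates to zero against the weight $(v-x)^{p-2}$. The ratio $v^{p-2}/(v-x)^{p-2}=(1-x/v)^{2-p}$ is nondecreasing. Hence the integral is nonnegative. ∎

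## B Notation Glossary

| Symbol | Meaning |
|---|---|
| $n,\ \tau,\ k$ | dimension, minibatch size, number of iterations |
| $p,\ \kappa$ | exponent of the reference function, condition number $L/\mu$ |
| $Z$ | initial error measure, defined in (2) |
| $R,\ N,\ J$ | number of phases, links per phase, total number of links |
| $B_\ell,\ s,\ \omega_\ell$ | hidden set of link $\ell$, its size, its weight vector |
| $\rho_r,\ u_r$ | scale and level of phase $r$ |
| $\beta,\ \gamma,\ \delta$ | guard weight, size of the weight perturbation, the constant $10^{-3}$ |
| $f^\ell$ | hard function with the links after $\ell$ deleted |
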